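# Inertial Methods with Slightly Random Damping: the Threshold and the Complexity of Trap Avoidance, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many iterations the basic inertial schemes with viscous and Hessian-driven damping need to find an $\varepsilon$-second-order stationary point in $\mathbb R^d$. The objective is non-convex and bounded below, with bounded second and third derivatives and a Lipschitz third derivative. The viscous damping stays in $[c,2c]$, and the stepsize and geometric damping are $O(c)$. The initial state is random, with energy at most $\Delta$. The damping coefficients are independently perturbed by an arbitrarily small amount $\sigma>0$. No noise vector, restart or curvature test is used.

If $c$ is below $\varepsilon^{1/4}/d$ by a logarithmic factor, most moving averages of the iterates are $\varepsilon$-second-order stationary after $\tilde O(\Delta c^{-2}\varepsilon^{-3/2})$ iterations, with polylogarithmic dependence on $1/\sigma$. The best $c$ gives $\tilde O(d^2\Delta\varepsilon^{-2})$ iterations, that is, a time horizon $\tilde O(d\Delta\varepsilon^{-7/4})$. For large $d$ and small $\varepsilon$ we prove matching lower bounds, valid for every damping sequence in $[c,2c]$. If $c\le1$ exceeds a constant times $\varepsilon^{1/4}/d$, a whole ball of initial states can remain forever in a region of negative curvature.

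## 1 Introduction

### 1.1 Problem statement

We minimize a function $f:\mathbb R^d\to\mathbb R$ such that, for some $\Lambda\ge1$,
$$
f\in C^3,\quad \inf f>-\infty,\quad \|\nabla^2f\|\le1,\quad \|\nabla^3f\|\le1,\quad \nabla^3f\text{ is }\Lambda\text{-Lipschitz}.\tag{H$_0$}
$$
General bounds $L,\rho$ on the second and third derivatives reduce to this case by passing to $\rho^2L^{-3}f(L\,\cdot/\rho)$. The constant $\Lambda$ will appear only inside logarithms.

Maulen-Soto, Fadili and Ochs [1] study the inertial systems with explicit and implicit Hessian damping,
$$
\ddot x+\gamma(t)\dot x+\beta\nabla^2f(x)\dot x+\nabla f(x)=0,\qquad \ddot x+\gamma(t)\dot x+\nabla f(x+\beta\dot x)=0 .
$$
Their discretizations with stepsize $h>0$ take the form
$$
x_{k+1}=x_k+\frac{x_k-x_{k-1}-h^2G_k}{1+h\gamma_k},
$$
where, respectively,
$$
G_k=\nabla f(x_k)+\tfrac\beta h\big(\nabla f(x_k)-\nabla f(x_{k-1})\big),\tag{ISEHD-Disc}
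$$
$$
G_k=\nabla f\big(x_k+\tfrac\beta h(x_k-x_{k-1})\big).\tag{ISIHD-Disc}
$$
For $\beta=0$ both are the heavy ball method. We work under the stepsize condition of [1], with damping that varies by a factor of at most two:
$$
0<c\le1,\qquad c\le\gamma_k\le2c,\qquad \beta\ge0,\qquad \beta+h/2<c.\tag{H$_\gamma$}
$$

It is shown in [1] that bounded iterates converge when $f$ is definable. For constant damping, under further conditions on $\beta$ and $h$, the limit is almost never a strict saddle. This gives no bound on the time lost near saddles, and for gradient descent that time can be exponential [2]. We ask for which damping trap avoidance is efficient, and what it costs.

### 1.2 Contributions

Under (H$_0$) and (H$_\gamma$), we prove the following for both schemes.

- **Upper bound (Theorem 4.1).** Take $h=c/3$, $\beta\le h$ and a random initial position and velocity. Draw each $\gamma_k$ independently from a prescribed interval of length $\sigma$. If $c$ is below $\varepsilon^{1/4}/d$ by a factor of order $\log(\Lambda/\sigma)$, then $\tilde O(\Delta c^{-2}\varepsilon^{-3/2})$ iterations suffice with high probability.
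- **Threshold (Theorem 5.1(i)).** For large $d$ and small $\varepsilon$, no finite bound exists once $c\ge C_2\varepsilon^{1/4}/d$.
- **Lower bound (Theorem 5.1(ii)).** In the same range of $d$ and $\varepsilon$, and below that threshold, every damping sequence needs $\Omega(\Delta c^{-2}\varepsilon^{-3/2})$ iterations.

The best worst-case complexity within (H$_\gamma$) is therefore
$$
K=\tilde\Theta\big(d^2\Delta\,\varepsilon^{-2}\big)\ \text{iterations},\qquad Kh=\tilde\Theta\big(d\,\Delta\,\varepsilon^{-7/4}\big)\ \text{units of time}.
$$
Throughout, tildes hide logarithmic factors, and these summaries assume $\Delta\ge C_2\varepsilon^{3/2}$.

The threshold comes from a balance. Damping concentrates the law of the state at rate $dc$. We show that curvature $-\sqrt\varepsilon$, together with arbitrarily weak scalar randomness, spreads this law at rate $\varepsilon^{1/4}$. The scalar noise need not push the iterates along the escape direction at all, so we cannot follow a single trajectory. We estimate the transition operator in $L^2$ instead.

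### 1.3 Relation to prior work

**Asymptotic trap avoidance.** Stable manifold arguments give almost sure avoidance for first-order methods [3], momentum methods [4, 5], Hessian-damped schemes [1, 6] and non-autonomous iterations [7]. Exit times from one saddle are estimated in [8], given a sufficiently large initial unstable component.

**Finite-time trap avoidance.** Adding random vectors gives polynomial bounds [9]. These were improved to $\tilde O(\varepsilon^{-2})$ in [10] and, with momentum and negative curvature steps, to $\tilde O(\varepsilon^{-7/4})$ in [11]. The last two are polylogarithmic in $d$, which Theorem 5.1 shows to be impossible for the plain schemes. The analysis of stochastic momentum in [12] assumes correlation with the directions of negative curvature.

**Momentum without restarts.** For first-order stationarity, the order $\varepsilon^{-7/4}$ is attained by the heavy ball equation [13], by Nesterov momentum with random parameters [14], and by a restart-free deterministic scheme [15]. As in [13, 14], we output averages of iterates. Second-order stationarity is explicitly left aside in [14].

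**Tools.** Proposition 3.1 is a nonlinear analogue of Kesten's bound for free groups [16]. Its proof combines the classical ping-pong argument with admissible weights in the style of Fuglede [17] and the competitive optimality of logarithmic maximizers [18]. The spectral gaps for random diffeomorphisms in [19, 20] rely on expansion on average in all directions, which is not available here. We also use logarithmic convexity as in [21]. The lower bounds use successive unstable coordinates, as in [2], and the Courant–Snyder invariant [22].

### 1.4 Organization of the paper

Section 2 contains the energy and volume estimates. Section 3 proves the abstract contraction estimate. Sections 4 and 5 prove the upper and lower bounds.

## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

**Definition 2.1.** A point $x$ is *$\varepsilon$-second-order stationary* if $|\nabla f(x)|\le\varepsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt\varepsilon$.

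The *state* is $z_k=(x_k,v_k)$, where $v_k=(x_{k+1}-x_k)/h$. Set
$$
S_a=\begin{pmatrix}I&0\\0&aI\end{pmatrix},\quad 
\Pi=\begin{pmatrix}0&0\\0&I\end{pmatrix},\quad
J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad
\mathcal D=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
$$
Both schemes read $z_k=T_{\gamma_k}(z_{k-1})$, with
$$
T_\gamma(x,v)=S_{1/(1+h\gamma)}\big(x+hv,\ v-hG(x,v)\big).
$$
When $\beta\le h$, the force has the form
$$
G(x,v)=\sum_i\theta_i\nabla f(x+\tau_iv),\qquad \sum_i\theta_i=1,\quad \sum_i|\theta_i|\le3,\quad 0\le \tau_i\le2h.\tag{1}
$$
In particular $D_xG$ is symmetric. A set of states has *energy at most $\Delta$* if $f(x+hv)+|v|^2-\inf f\le\Delta$ on it.

**Lemma 2.2.** Assume (H$_0$), (H$_\gamma$), $h=c/3$ and $\beta\le h$.

(i) If $z_0$ has energy at most $\Delta$, then $|v_k|^2\le2\Delta$ for all $k$, and $\sum_k|v_k|^2\le3\Delta/(hc)$.

(ii) Each $T_\gamma$ is a $C^1$ diffeomorphism with $|\det DT_\gamma|\ge e^{-3dhc}$.

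*Proof.* (i) This is the Lyapunov argument of [1]. We have
$$
h\nabla f(x_k)=v_{k-1}-(1+h\gamma_k)v_k+he_k,\qquad |e_k|\le\beta|v_{k-1}|.\tag{2}
$$
Put $V_k=f(x_{k+1})+\frac{1+h\beta}2|v_k|^2$. The descent lemma and Young's inequality give
$$
V_k-V_{k-1}\le-h(\gamma_k-\beta-h/2)|v_k|^2\le-\tfrac{hc}2|v_k|^2,
$$
and both claims follow.

(ii) After the shear $X=x+hv$, the map $v\mapsto hG$ is $h\beta$-Lipschitz for fixed $X$. Thus $T_\gamma$ is a diffeomorphism, with Jacobian at least $\big(\frac{1-h\beta}{1+2hc}\big)^d\ge e^{-3dhc}$. ∎

## 3 Averages of diffeomorphisms

In our application, $P_j$ and $Q_j$ below send the first and last states of a time window to its middle state. The index $j$ labels the possible values of the damping.

**Proposition 3.1.** Let $W_\pm$ be positive semidefinite $2d\times2d$ matrices with $\|W_\pm\|\le4$ and $\|W_-JW_+\|\ge1/4$. Let $U\subset\mathbb R^{2d}$ be compact and convex. Let $P_j,Q_j$, $1\le j\le n$, be $C^1$ diffeomorphisms of $\mathbb R^{2d}$ such that $\Phi_j=Q_j^{-1}P_j$ has Jacobian at least $\Theta^{-2}$.

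Assume that for all $i\ne j$ there are real numbers $t,t'$, with $|t|,|t'|\ge100n^2$, such that on $U$
$$
\|t^{-1}D(P_jP_i^{-1})-JW_-\|\le\frac{10^{-5}}d,\qquad \|t'^{-1}D(Q_jQ_i^{-1})-JW_+\|\le\frac{10^{-5}}d .
$$
Then, for all nonnegative $\varphi,\psi\in L^2(\mathbb R^{2d})$,
$$
\frac1n\sum_j\int_{P_j^{-1}U}\varphi\cdot(\psi\circ\Phi_j)\le\frac{3\Theta}{\sqrt n}\,\|\varphi\|_2\|\psi\|_2 .
$$

*Proof.* **Step 1: two cones.** Put $B_\pm=W_\pm^{1/2}$ and $X=B_+JB_-$. Then $\|X\|\ge1/16$ and $X^T=-B_-JB_+$. Let $b=1/(64d)$. At most $2d-1$ singular values of $X$ are below $1/16$, so some interval $(s-b,s)\subset[1/32,1/16]$ contains none.

Let $\pi_-$ and $\pi_+$ project onto the spans of the right and left singular vectors with singular value at least $s$. They have the same rank $p\ge1$, and $X\pi_-=\pi_+X$. Set $L_\pm=\pi_\pm B_\pm$ and
$$
\mathcal C_\pm=\big\{\zeta:\ |(I-\pi_\pm)B_\pm\zeta|\le|L_\pm\zeta|,\ \ |\zeta|\le100|L_\pm\zeta|\big\}.
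$$
The cone $\mathcal C_\pm$ contains the $p$-dimensional subspace $JB_\mp(\operatorname{ran}\pi_\mp)$.

Take two points of $U$ with difference $\zeta\in\mathcal C_-$, and put $l=|L_-\zeta|$. Their images under $P_jP_i^{-1}$ differ by $\zeta'=t(JW_-\zeta+e)$, where $|e|\le bl/4$. Since $B_+\zeta'=t(XB_-\zeta+B_+e)$,
$$
|L_+\zeta'|\ge|t|(s-b/2)l\ge|(I-\pi_+)B_+\zeta'|,\qquad |\zeta'|\le3|t|l .
$$
With $\ell=3n^2$, this gives
$$
\zeta'\in\mathcal C_+,\qquad |L_+\zeta'|\ge\ell\,|L_-\zeta|.\tag{3}
$$
The same holds for $Q_jQ_i^{-1}$ with the signs exchanged.

**Step 2: gauges.** A *$\pm$leaf* is a compact set $\Gamma$ with $\Gamma-\Gamma\subset\mathcal C_\pm$. The map $L_\pm$ is injective on $\Gamma$, and we equip $\Gamma$ with the pullback of $p$-dimensional Lebesgue measure. A *$\pm$gauge* is a Borel function $g:\mathbb R^{2d}\to[0,\infty)$ whose integral over every $\pm$leaf is at most one.

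The gauges of either sign form a convex set. This set contains a positive continuous function, namely a Gaussian density composed with $L_\pm$. Compact subsets of translates of the subspace from Step 1 are leaves. Hence, by Fubini's theorem, the Lebesgue integrals of all gauges over a fixed ball are uniformly bounded.

Let $\mu$ be a probability measure with bounded density and compact support. Then $\sup\int\log g\,d\mu$, taken over positive gauges of a given sign, is finite. Choose a positive gauge $g^*$ within $1/\ell$ of this supremum. For any gauge $g$ of that sign, comparison with $(\ell g^*+g)/(\ell+1)$ gives
$$
\int\log\Big(1+\frac g{\ell g^*}\Big)d\mu\le\frac2\ell,\qquad\text{hence}\qquad \mu\{g\ge\ell g^*\}\le\frac3\ell=\frac1{n^2}.\tag{4}
$$

Next, if $g$ is a $+$gauge and $i\ne j$, then
$$
\ell\,\mathbf 1_U\cdot(g\circ P_jP_i^{-1})\quad\text{is a $-$gauge}.\tag{5}
$$
Indeed, let $\Gamma$ be a $-$leaf. By (3), the image $\Gamma'$ of $\Gamma\cap U$ is a $+$leaf, and the induced bijection $L_+\Gamma'\to L_-(\Gamma\cap U)$ is $1/\ell$-Lipschitz. It therefore multiplies measures by at most $\ell^{-p}\le1/\ell$. The symmetric statement holds for $Q_jQ_i^{-1}$.

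**Step 3: conclusion.** By approximation, assume that $\varphi,\psi$ are bounded, compactly supported and of norm one. Put $\mu=\varphi^2dz$ and $\mu'=\psi^2dz$. Choose as in (4) a $-$gauge $g_i^-$ for $(P_i)_*\mu$ and a $+$gauge $g_i^+$ for $(Q_i)_*\mu'$. Define
$$
m(z)=\min_{i:\,P_iz\in U}g_i^-(P_iz),\qquad m'(z')=\min_{i:\,Q_iz'\in U}g_i^+(Q_iz').
$$
Split $P_j^{-1}U$ into the set $E_j$ where $m'\circ\Phi_j\ge m$ and its complement $E_j'$.

Let $i(z)$ be the first index attaining $m(z)$. If $z\in E_j$ and $i(z)=i\ne j$, then $P_iz\in U$ and $g_j^+(P_jz)\ge g_i^-(P_iz)$. By (4) and (5), for each pair $i\neq j$ this has $\mu$-measure at most $n^{-2}$. The sets $\{i(z)=j\}$ are disjoint, so $\sum_j\mu(E_j)\le2$. Symmetrically, $\sum_j\mu'(\Phi_jE_j')\le2$.

By Cauchy–Schwarz and the Jacobian bound, the quantity to be estimated is at most
$$
\frac\Theta n\sum_j\Big(\mu(E_j)^{1/2}+\mu'(\Phi_jE_j')^{1/2}\Big)\le2\Theta\sqrt{2/n}.\qquad∎
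$$

## 4 Trap avoidance below the threshold

### 4.1 Complexity bound

**Theorem 4.1.** There are absolute constants $\kappa,C_1>0$ with the following property. Let $f$ satisfy (H$_0$), let $\varepsilon,\delta,r\in(0,1]$ and $0<\sigma\le c$, and put $\iota=1+\log(\Lambda/\sigma)$. Run either scheme with
$$
c\le\frac{\kappa\,\varepsilon^{1/4}}{d\,\iota},\qquad h=\frac c3,\qquad 0\le\beta\le h .
$$
Assume that $z_0,\gamma_1,\gamma_2,\dots$ are independent, and that:

- $z_0$ is uniform on a ball of $\mathbb R^{2d}$ of radius $r$ and energy at most $\Delta$;
- each $\gamma_k$ is uniform on a deterministic interval of length $\sigma$ contained in $[c,2c]$.

Let $m=\lceil\varepsilon^{-1/4}/h\rceil$ and $\bar x_k=\frac1m\sum_{i=1}^mx_{k+i}$. If
$$
K\ge\frac{C_1}{c^2}\Big(\frac{\iota^6\Delta}{\varepsilon^{3/2}}+\iota+\log\frac1{r\delta}\Big),\tag{6}
$$
then, with probability at least $1-\delta$, at least $0.9K$ of the points $\bar x_0,\dots,\bar x_{K-1}$ are $\varepsilon$-second-order stationary.

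**Remark 4.2.** The intervals are arbitrary and may all coincide. The theorem thus covers any constant damping in the admissible range, perturbed by an arbitrarily small amount. Every realization satisfies (H$_\gamma$), so the convergence results of [1] remain valid.

### 4.2 Trapped windows

We fix a small absolute constant $\eta$, then take $\kappa$ small depending on $\eta$, and finally $C_1$ large. Implicit constants do not depend on these choices.

Let $\chi(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}^{1/2}$. Fix a level $\omega\in[\varepsilon^{1/4}/2,1]$ and set
$$
N=\Big\lceil\frac{1000\,\iota}{\omega h}\Big\rceil,\qquad \tau=Nh,\qquad R=e^{\omega\tau},\qquad \omega_0=\frac\eta\tau,\qquad n=\lceil e^\iota\rceil .
$$
The hypotheses give $e^\iota\ge1/\kappa$ and
$$
dc\tau\le C\kappa,\qquad c\le\omega_0\le\eta\omega,\qquad d,\ \Lambda,\ n,\ \sigma^{-1},\ h^{-1},\ \omega_0^{-1}\le3R^{1/1000}.\tag{7}
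$$
We use the last bound without comment to absorb these quantities into powers of $R$.

A *window* consists of $6N+1$ consecutive states, which we index by $-3N\le k\le3N$. It is *slow* if $|v_{-N}|^2$, $|v_N|^2$ and the mean of $|v_k|^2$ over the window are all at most $\omega_0^6$. It is *trapped* if, in addition, $\chi(x_0)\in[\omega,1.01\omega]$. In a slow window $h\sum_k|v_k|\le7\eta\omega_0^2$. Hence all the points $x_k+tv_k$, $0\le t\le2h$, lie within $\omega_0^2$ of each other.

**Adapted coordinates.** Fix a trapped window $(z_k^\circ)$. Put $H=\nabla^2f(x_0^\circ)$, $\chi=\chi(x_0^\circ)$ and $\Omega=|H|^{1/2}+\omega_0I$. The change of coordinates
$$
(x,v)\mapsto(\Omega^{1/2}x,\ \Omega^{-1/2}v)
$$
is symplectic and commutes with $S_a$. We write $\|\zeta\|$ for the norm of a vector in the new coordinates, so that $\omega_0^{1/2}|\zeta|\le\|\zeta\|\le\omega_0^{-1/2}|\zeta|$. Unless stated otherwise, $2d\times2d$ matrices are written in these coordinates.

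Consider the convex set of states with $|x+tv-x_0^\circ|\le3\omega_0^2$ for $0\le t\le2h$. On this set, (1) gives $D_xG=H+O(\omega_0^2)$ and $D_vG=(h+\beta)H+O(h\omega_0^2)$. Therefore
$$
DT_\gamma(z)=e^{h\mathcal A(z)}+O(hc),\qquad 
\mathcal A(z)=\begin{pmatrix}0&\Omega\\-\Omega^{-1/2}D_xG(z)\,\Omega^{-1/2}&0\end{pmatrix}=\mathcal A+O(\omega_0),\tag{8}
$$
where
$$
\mathcal A=\begin{pmatrix}0&|H|^{1/2}\\-\operatorname{sgn}(H)|H|^{1/2}&0\end{pmatrix}.
$$
The matrix $e^{h\mathcal A(z)}$ is symplectic. The matrix $\mathcal A$ is normal: it is symmetric on the negative modes of $H$ and skew on the others. Its symmetric part $\mathcal S$ has norm $\chi$. Checking on the vectors $(e,\pm e)$, with $e$ an eigenvector of $H$, gives
$$
\pm\mathcal D\succeq\pm2\mathcal S/\chi-I .\tag{9}
$$

Since $\omega_0\tau=\eta$, telescoping gives the following fact.

**(P)** A product of $j\le6N$ matrices of the form $e^{h\mathcal A}+O(h\omega_0)$ has norm at most $2e^{\chi jh}$. Changing each factor by $O(h\theta)$, with $\theta\le\omega_0$, changes the product by $O(\theta\tau)e^{\chi jh}$. The same holds for the inverses.

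**Lemma 4.3.** Let $\zeta_0\ne0$ and $\|\zeta_k-e^{h\mathcal A}\zeta_{k-1}\|\le Ch\omega_0\|\zeta_{k-1}\|$ for at most $6N$ steps. Put
$$
\rho_k=\frac1h\log\frac{\|\zeta_k\|}{\|\zeta_{k-1}\|},\qquad \mathcal R(\zeta)=\frac{\langle\mathcal S\zeta,\zeta\rangle}{\|\zeta\|^2}.
$$
Then $\min\{\rho_k,\mathcal R(\zeta_k)\}\ge\rho_j-\omega/100$ whenever $j\le k$. The same holds with $(-\mathcal A,-\mathcal S)$ in place of $(\mathcal A,\mathcal S)$.

*Proof.* Along $\dot\zeta=\mathcal A\zeta$ we have $\frac d{dt}\log\|\zeta\|=\mathcal R$. By normality,
$$
\dot{\mathcal R}=2\big(\|\mathcal S\zeta\|^2/\|\zeta\|^2-\mathcal R^2\big)\in[0,2\chi^2].
$$
The error in one step changes $\mathcal R$ by $O(\chi h\omega_0)$. Hence $\mathcal R(\zeta_k)\ge\mathcal R(\zeta_j)-C\eta\omega$ for $j\le k$, and $\rho_k=\mathcal R(\zeta_k)+O(\omega_0)$. The claim follows for small $\eta$. ∎

The next lemma describes how the middle state moves when the velocity at index $\pm N$ is rescaled. The variation of the Hessian along the window affects $W_\pm$ by $O(\eta)$, far more than the tolerance $10^{-5}/d$ of Proposition 3.1. The point is that it preserves symmetry and positivity. This is what gives the sharp dependence on $d$.

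**Lemma 4.4.** Let $\Psi_\pm$ send the state of index $0$ to the state of index $\pm N$, using the damping coefficients of $(z_k^\circ)$. There are matrices $W_\pm$ as in Proposition 3.1 such that
$$
D(\Psi_\pm^{-1}S_a\Psi_\pm)(z)=I\mp\frac{a-1}2\,e^{2\chi\tau}\big(JW_\pm+O(c\tau)\big)
$$
whenever $|z-z_0^\circ|\le R^{-1.29}$ and $|a-1|\le R^{-1.9}$.

*Proof.* We first treat $\Psi_+$. Write $t_k=kh$.

**Step 1: two nearby trajectories.** Let $(z_k)_{0\le k\le N}$ start at $z$, and let $(\tilde z_k)_{0\le k\le N}$ end at $\tilde z_N=S_az_N$. At distance at most $R^{-1/5}$ from $z_{k-1}^\circ$, the Jacobian of step $k$ is $A_k^\circ+O(hc)$, where $A_k^\circ=e^{h\mathcal A(z_{k-1}^\circ)}$. Differences of trajectories are propagated by averages of such Jacobians.

One step and its inverse are $2$-Lipschitz for $|\cdot|$. Induction with (P), forward for $z_k$ and backward for $\tilde z_k$, therefore gives
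$$
|z_k-z_k^\circ|\le R^{-0.27},\qquad |\tilde z_k-z_k|\le R^{-0.88}.
$$
Let $A_k,\tilde A_k$ be the Jacobians along the two trajectories. Put $M_k=A_k\cdots A_1$, and define $\tilde M_k$ and $M_k^\circ$ likewise. By (P),
$$
M_k=M_k^\circ+O(c\tau)e^{\chi t_k},\qquad \tilde M_k^{-1}=(M_k^\circ)^{-1}+O(c\tau)e^{\chi t_k}.\tag{10}
$$

**Step 2: symmetry.** The derivative we want is $\tilde M_N^{-1}S_aM_N$. By telescoping, it equals
$$
I+(a-1)\tilde M_N^{-1}\Pi M_N+\sum_{k=1}^N\tilde M_k^{-1}(A_k-\tilde A_k)M_{k-1}.\tag{11}
$$
We have $\tilde z_N-z_N=(a-1)(0,v_N)$, where $v_N=v_N^\circ+O(c\omega_0^3)$ and $|v_N^\circ|\le\omega_0^3$. Propagating backward with (P) gives, in the original coordinates,
$$
\tilde z_{k-1}-z_{k-1}=(a-1)\,\omega_0^2\,e^{\chi(\tau-t_k)}\big(y_k+O(c\tau)\big),
$$
where $|y_k|\le C$ and $y_k$ does not depend on $z$ or $a$.

By (1), $D_vG$ is $Ch$-Lipschitz. The derivative of $D_xG$ is bounded, takes symmetric values, and is $C\Lambda$-Lipschitz, with $\Lambda R^{-1/5}\le c$. Passing to adapted coordinates costs a factor of at most $\omega_0^{-1}$. Thus
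$$
A_k-\tilde A_k=(a-1)\,h\omega_0\,e^{\chi(\tau-t_k)}\Big[\begin{pmatrix}0&0\\\Xi_k&0\end{pmatrix}+O(c\tau)\Big],\tag{12}
$$
where $\Xi_k$ is symmetric, $\|\Xi_k\|\le C$, and $\Xi_k$ does not depend on $z$ or $a$.

Insert (10) and (12) into (11). Use $\Pi=\frac12(I-J\mathcal D)$ and the identity $M^{-1}J=JM^T$ for symplectic $M$. Since
$$
\sum_kh\omega_0e^{\chi(\tau+t_k)}\le C\eta\,e^{2\chi\tau},\tag{13}
$$
we obtain the asserted formula with the symmetric matrix
$$
W_+=e^{-2\chi\tau}\Big[M_N^{\circ T}\mathcal DM_N^\circ+2\sum_kh\omega_0e^{\chi(\tau-t_k)}M_k^{\circ T}\begin{pmatrix}\Xi_k&0\\0&0\end{pmatrix}M_k^\circ\Big].\tag{14}
$$

**Step 3: positivity.** Let $\|\zeta\|=1$ and $\zeta_k=M_k^\circ\zeta$. By Lemma 4.3, the mean of $\rho_k$ over an initial segment is at most its overall mean plus $\omega/100$. The mean over a final segment is at least the overall mean minus $\omega/100$. There are two cases.

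- If $\|\zeta_N\|\le e^{0.8\chi\tau}$, then $\|\zeta_k\|\le e^{0.81\chi t_k}$. Hence $|\langle W_+\zeta,\zeta\rangle|\le Ce^{-0.38\chi\tau}\le R^{-0.3}$.
- Otherwise $\mathcal R(\zeta_N)\ge0.79\chi$ and $\|\zeta_k\|\le e^{-0.79\chi(\tau-t_k)}\|\zeta_N\|$. By (9), the first term in the bracket of (14) contributes at least $0.58\|\zeta_N\|^2$. The sum contributes $O(\eta)\|\zeta_N\|^2$. Hence $\langle W_+\zeta,\zeta\rangle\ge0$.

Adding $R^{-0.3}I$ makes $W_+$ positive semidefinite, and this change is absorbed in $O(c\tau)$.

**Step 4: the matrix $W_-$.** Repeat the argument with the inverse steps. Formula (12) keeps its form, because $A^{-1}-\tilde A^{-1}=-A^{-1}(A-\tilde A)\tilde A^{-1}$ and $A,\tilde A=I+O(h)$. Now $-\mathcal A$ replaces $\mathcal A$. We therefore define $W_-$ by (14) with the opposite sign, and use the lower signs in (9).

By (P) and (13),
$$
W_\pm=\pm e^{-2\chi\tau}e^{\pm\tau\mathcal A^T}\mathcal De^{\pm\tau\mathcal A}+O(\eta).
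$$
In particular $\|W_\pm\|\le4$. Let $He=-\chi^2e$ with $|e|=1$, and put $u_\pm=(e,\pm e)/\sqrt2$. Then $W_\pm u_\pm=u_\pm+O(\eta)$ and $Ju_+=u_-$. Hence $\|W_-JW_+\|\ge1/4$. ∎

For a window at any fixed position in the sequence, define
$$
\mathcal B\psi(z)=\mathbb E\big[\mathbf 1_{\{\text{trapped}\}}\,\psi(z_{3N})\ \big|\ z_{-3N}=z\big].
$$
Without the indicator, Lemma 2.2(ii) bounds the $L^2$ norm of this operator by $e^{9dc\tau}$.

**Proposition 4.5.** We have $\|\mathcal B\|_{L^2\to L^2}\le6n^{-1/2}e^{9dc\tau}$.

*Proof.* **Step 1: reduction to $n$ maps.** Divide the ranges of $\gamma_{-N}$ and $\gamma_N$ into equal intervals of length $\sigma'$, where $h\sigma'\in[\frac12R^{-1.9},R^{-1.9}]$. We can then write $\gamma_{\pm N}=\gamma_\pm^*+j_\pm\sigma'/n$, where the four variables $\gamma_\pm^*,j_\pm$ are independent and $j_\pm$ is uniform on $\{0,\dots,n-1\}$.

Condition on $\gamma_\pm^*$, on $j_+-j_-\bmod n$, and on all other damping coefficients. It suffices to bound the conditional operator. There remain $n$ equally likely choices, indexed by $j$. Let $P_j:z_{-3N}\mapsto z_0$ and $Q_j:z_{3N}\mapsto z_0$ be the corresponding maps. For $i\ne j$,
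$$
P_jP_i^{-1}=\Psi_-^{-1}S_a\Psi_-,\qquad Q_jQ_i^{-1}=\Psi_+^{-1}S_{a'}\Psi_+,\qquad \frac{R^{-1.9}}{4n}\le|a-1|,\,|a'-1|\le R^{-1.9}.\tag{15}
$$
The value of $\gamma_N$ used in $\Psi_+$ is immaterial, because the maps $S_a$ commute.

**Step 2: middle states are close.** We claim that two trapped windows, with choices $i$ and $j$, which share their first state or their last state, have middle states within distance $R^{-1.39}$.

Use the adapted coordinates of one of them. By (8), their difference satisfies
$$
\zeta_k=\big(e^{h\mathcal A}+O(h\omega_0)\big)\zeta_{k-1}+e_k,
$$
where $e_k=0$ for $k\ne\pm N$ and $\|e_{\pm N}\|\le\frac12R^{-1.9}$.

Suppose that the first states agree, so $\zeta_{-N}=e_{-N}$, and that $\|\zeta_0\|\ge R^{-1.4}$. Then $\rho_k\ge\omega/2$ for some $-N<k\le0$. By Lemma 4.3, all later rates up to index $N-1$ are at least $0.49\omega$. In particular
$$
\|e_N\|\le R^{-1/2}\|\zeta_{N-1}\|\le h\omega_0\|\zeta_{N-1}\|,
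$$
so the lemma applies up to index $3N$. It gives $\|\zeta_{3N}\|\ge R^{0.07}$. Slowness gives $\|\zeta_{3N}\|\le R^{0.01}$, a contradiction.

If the last states agree, argue backward from $\|\zeta_{N-1}\|\le R^{-1.9}$. This proves the claim.

**Step 3: localization.** Take a grid of cubes of side $R^{-1.3}$ in $\mathbb R^{2d}$. Consider its $4d$ translates by multiples of $(4d)^{-1}R^{-1.3}(1,\dots,1)$. In each coordinate, a closed ball of radius $R^{-1.39}$ meets the walls of at most one of these grids. For at least half of the grids, it therefore lies in the interior of a cube.

Fix a grid. Assign a trapped window to the cube $U$ if the ball of this radius around its middle state lies in the interior of $U$. Let $D_U$ and $D_U'$ be the sets of first and last states of windows assigned to $U$. By Step 2, the sets $D_U$ are pairwise disjoint, and so are the sets $D_U'$.

If some window is assigned to $U$, use it as the reference in Lemma 4.4. By (15), the scalar factors in that lemma have modulus at least $R^{0.09}$. The relative error, including the identity term, is $O(c\tau+R^{-0.09})\le10^{-5}/d$ by (7). Thus Proposition 3.1 applies, with $\Theta=e^{9dc\tau}$, to $\varphi\mathbf 1_{D_U}$ and $\psi\mathbf 1_{D_U'}$.

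Sum over $U$ with Cauchy–Schwarz, and average over the grids. Every trapped window is counted in at least half of them, which gives the factor $6$. ∎

### 4.3 Proof of Theorem 4.1

Use the levels $\omega=\frac12\varepsilon^{1/4}(1.01)^j\le1$, $j\ge0$. There are at most $C\iota$ of them. We now return to the original indexing of the iterates.

**Few windows are trapped.** Fix a level and a residue modulo $6N$. Consider the windows centered at the indices $k\in[3N,K)$ with this residue. They are consecutive, end before step $2K$, and number $b\le K/(3N)$. Let $Y$ be the number of trapped ones.

By Lemma 2.2(i), all states up to step $2K$ lie in a fixed ball of radius $K^2$. Write $\mathbb E\,n^{Y/4}$ as the pairing of the initial density with a product of transition operators applied to the indicator of that ball. Each window contributes its ordinary transition operator plus $(n^{1/4}-1)\mathcal B$. Lemma 2.2(ii) and Proposition 4.5 give
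$$
\mathbb E\,n^{Y/4}\le(K^2/r)^d\,e^{3dhcK}\,(1+6n^{-1/4})^b .
$$
Condition (6) implies $\log(K^4/(r\delta))\le hcK$. By Markov's inequality, outside an event of probability $\delta/K^2$,
$$
\iota Y/4\le4dhcK+6bn^{-1/4}.
$$
There are at most $K^2$ pairs of a level and a residue. So, with probability at least $1-\delta$, the total number of trapped windows is at most
$$
CK\sum_\omega\Big(\frac{dc}\omega+\frac1{\iota\,n^{1/4}}\Big)\le\frac K{100}.
$$

**Few windows fail to be slow.** By Lemma 2.2(i), their number over all levels is at most
$$
\sum_\omega\frac{C\Delta}{hc\,\omega_0^6}\le\frac{C\iota^6\Delta}{\eta^6c^2\varepsilon^{3/2}}\le\frac K{100}.
$$
Moreover $3N\le K/100$ at every level. Consequently $\chi(x_k)<\varepsilon^{1/4}/2$ for all but $3K/100$ indices $k<K$.

**Moving averages.** Put $v_*=\varepsilon^{3/4}/100$. By Lemma 2.2(i) and (6), all but $K/100$ indices $k$ have the following property: $|v_k|^2$, $|v_{k+m}|^2$ and the mean of $|v_i|^2$ over $k\le i\le k+m$ are at most $v_*^2$.

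For such $k$, the points $x_k,\dots,x_{k+m}$ have diameter at most $0.03\sqrt\varepsilon$. Summing (2) gives
$$
\Big|\frac1m\sum_{i=1}^m\nabla f(x_{k+i})\Big|\le2\varepsilon^{1/4}v_*+5cv_*\le\frac\varepsilon{10}.
$$
Taylor expansion at $\bar x_k$ now gives $|\nabla f(\bar x_k)|\le\varepsilon$. If also $\chi(x_k)<\varepsilon^{1/4}/2$, then $\lambda_{\min}(\nabla^2f(\bar x_k))\ge-0.28\sqrt\varepsilon$. At most $4K/100$ indices have been discarded. ∎

## 5 Lower bounds

**Theorem 5.1.** There are absolute constants $C_2,d_0,\varepsilon_0>0$ with the following property. Let $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$ and $\Delta\ge C_2\varepsilon^{3/2}$, and let $c,h,\beta$ satisfy (H$_\gamma$).

There exist $f\in C^\infty$ satisfying (H$_0$) with $\Lambda=1/\varepsilon$, and a ball of states of radius $c\varepsilon$ and energy at most $\Delta$, such that the following holds. For both schemes, every $z_0$ in this ball and every sequence $(\gamma_k)\subset[c,2c]$,
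$$
\lambda_{\min}(\nabla^2f)\le-2\sqrt\varepsilon\quad\text{on the convex hull of }x_0,\dots,x_K
$$

(i) for every $K$, if $c\ge C_2\varepsilon^{1/4}/d$;

(ii) for $Kh\le\Delta/(C_2c\,\varepsilon^{3/2})$, if $c<C_2\varepsilon^{1/4}/d$.

**Remark 5.2.** Since $h<2c$, the two cases together force $Kh=\Omega(d\Delta\varepsilon^{-7/4})$ and $K=\Omega(d^2\Delta\varepsilon^{-2})$. They apply to random and adaptive damping sequences, and to any averaging of the iterates.

*Proof.* In both constructions, one coordinate slides down a gentle slope and determines which of the others has negative curvature.

**Scaling.** Put $\mu=\varepsilon^{1/4}$, which will be taken small after all other constants are fixed. Let
$$
f(x)=\ell_0^2\mu^6F\big(x/(\ell_0\mu^2)\big),
$$
where the derivatives of $F$ of orders $2$ to $4$ are bounded by absolute constants. For a large absolute $\ell_0$ and small $\mu$, (H$_0$) holds with $\Lambda=1/\varepsilon$.

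The rescaled iterates follow the same scheme for $F$, with parameters $\mu h$, $\mu\beta$, $\gamma_k/\mu$ and $c/\mu$. We keep the names $h,\beta,\gamma_k,c$ for these, so that
$$
h,\beta\le2\mu\min(1,c),\qquad hc\le2.
$$
The rescaled initial states lie within $\mu\min(1,c)$ of their center, and also within $\min(1,1/c)/\ell_0$ of it.

**The objective.** For $(s,y)\in\mathbb R\times\mathbb R^m$, with $m<d$ chosen below, take
$$
F=c\int_s^\infty u(t)\,dt+\frac12\,\vartheta(|y|^2)\sum_{i=1}^mq_i(s)y_i^2,
$$
independent of any remaining coordinates. Here $u\ge0$, and $\vartheta$ is a smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. We will have $\min_iq_i(s)\le-2$ for every $s$. It then suffices to keep the iterates in the convex tube $|y|\le1$.

Denote the velocities of $s$ and $y$ by $w$ and $\nu$, and put $Y=(y,\nu)$. Center the initial ball at $s=1$, $w=u(1)$, with all other entries zero. We prove by induction that
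$$
\tfrac14u(s_k)\le w_k\le2u(s_k),\qquad |Y_k|^2\le\mu c\,u(s_k).\tag{16}
$$
On the region traversed, $u$ will be nonincreasing, with $cu\le1$, $|u'|\le u\le C$ and $|u'|\le c/100$.

Assume (16) up to index $k-1$. Both schemes then give
$$
(1+h\gamma_k)w_k=w_{k-1}+hc\,u(s_k)(1+O(\mu)),\tag{17}
$$
and, for each transverse coordinate, with its index omitted,
$$
(1+h\gamma_k)\nu_k=\nu_{k-1}-hq(s_k)y_k+O(h\beta)\big(|y_k|+|\nu_{k-1}|\big).\tag{18}
$$
We have $1\le u(s_{k-1})/u(s_k)\le1+hc/20$. Together with (17) and $c\le\gamma_k\le2c$, this proves the first part of (16). It remains to prove the second.

**(i) Strong damping.** Choose
$$
m=\Big\lceil\frac A{\min(1,c)}\Big\rceil,\qquad u_0=\min(1,1/c),\qquad u(s)=u_0(1+s/m)^{-2}\quad(s\ge0),
$$
where $A$ is a large absolute constant. Extend $u$ smoothly to $s<0$. The hypothesis gives $m<d$ if $C_2$ and $d_0$ are large. The rescaled initial energy is bounded by an absolute constant.

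Let $q_i$ be translates of one smooth $m$-periodic function with values in $[-2,2]$, such that, modulo $m$, $q_i=-2$ on $[i,i+1]$ and $q_i=2$ outside $[i-1,i+2]$. For each coordinate set
$$
E_k=y_{k+1}^2+\tfrac12\nu_k^2+\theta y_{k+1}\nu_k,\qquad \theta=\frac c{4(1+c^2)}.
$$
Write (18) as $\nu_k-\nu_{k-1}=-h(\gamma_k\nu_k+2y_k-p_k)$. Expanding gives
$$
E_k-E_{k-1}\le h\Big[-\frac c2\nu_k^2-\theta y_k^2+p_k(\nu_k+\theta y_k)\Big].
$$
By (18), $E_{k-1}$ is comparable to $y_k^2+\nu_k^2$, and
$$
|p_k|\le4|y_k|\,\mathbf 1_{\{q(s_k)\ne2\}}+C\mu\min(1,c)\big(|y_k|+|\nu_k|\big).
$$
Young's inequality now yields
$$
E_k\le\begin{cases}\big(1-hu_0\min(1,c)/C\big)E_{k-1}&\text{if }q(s_k)=2,\\ (1+Chu_0)E_{k-1}&\text{otherwise}.\end{cases}
$$

While $s$ crosses $[jm,(j+1)m]$, its speed is comparable to $u_0/(1+j)^2$. During this crossing, the second case increases $\log E$ by at most $C(1+j)^2$. The first case decreases it by at least $A(1+j)^2/C$. For large $A$, it follows that $E_k\le Ce^{-j^2}E_0$ throughout crossing $j$. Summing over the coordinates,
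$$
|Y_k|^2\le C|Y_0|^2\,u(s_k)/u_0\le C\mu^2c\,u(s_k).
$$
This closes the induction for all $k$.

**(ii) Weak damping.** Take $m=3$ and $q_i(s)=1+6\cos(s+2\pi i/3)$. Let $u=u_0$ on $(-\infty,S]$, decreasing smoothly to zero on $[S,S+1]$. Here $u_0$ is a large absolute constant. If $d_0$ is large, then $c\le1/u_0$.

For a constant speed $w$, consider the undamped system $\dot y=\nu$, $\dot\nu=-q(s)y$, $\dot s=w$ for one coordinate. Let $\mathcal M(s,w)\in SL_2(\mathbb R)$ be its transfer matrix from $s$ to $s+2\pi$. This matrix is smooth in $(s,1/w)$ up to $1/w=0$, and equals $I+\frac{2\pi}wJ+O(w^{-2})$. Hence the quadratic form
$$
E(Y;s,w)=\frac w{2\pi}\langle JY,\mathcal M(s,w)Y\rangle
$$
is conserved by this system and satisfies
$$
E=(1+O(1/w))|Y|^2,\qquad \partial_wE=O(w^{-2})|Y|^2 .
$$

One step of the scheme is an Euler step of this system, together with friction, a change $O(hcu_0)$ in $w$, and an error $O(h(h+\beta))|Y|$. Taking $\mu$ small in terms of $u_0$, we get
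$$
E_k-E_{k-1}\le-2hc\,\nu_k^2+Chc\,|Y_k|^2/u_0,\tag{19}
$$
with $C$ independent of $u_0$.

The pair $\big(y,\ \nu+6y\sin(s+2\pi i/3)/w\big)$ follows the unit harmonic oscillator with relative error $O(h/u_0)$ per step. Thus $\sum h\nu_k^2\ge\frac14\sum h|Y_k|^2$ over any $\lceil2\pi/h\rceil$ consecutive steps. By (19), $E$ does not increase over such a block when $u_0$ is large. So $|Y_k|\le2|Y_0|$, and (16) holds as long as $s_k\le S-1$.

The rescaled initial energy is at most $C(1+cS)$. We may therefore take $S=\Delta/(C\mu^6c)$, and (16) then holds for a rescaled time of at least $S/(4u_0)$. Returning to the original variables proves (ii). ∎

## 6 Conclusion and Perspectives

Under (H$_0$) and (H$_\gamma$), with a random initial state and slightly random damping, worst-case trap avoidance changes at $c\approx\varepsilon^{1/4}/d$. Above this level it can fail forever. Below it, the cost is $\Delta c^{-2}\varepsilon^{-3/2}$ iterations. Both statements hold up to logarithmic factors, for large $d$ and small $\varepsilon$.

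The following questions are not settled here:

- upper bounds for exactly deterministic damping ($\sigma=0$), or for initial states at rest;
- stepsizes larger than (H$_\gamma$) allows, which could turn the time horizon $d\varepsilon^{-7/4}$ into an iteration count;
- removal of the logarithmic dependence on $\Lambda$.

## References

[1] R. Maulen-Soto, J. Fadili, P. Ochs. Inertial methods with viscous and Hessian driven damping for non-convex optimization. arXiv:2407.12518.

[2] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[3] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[4] M. O'Neill, S. J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.* 176, 2019.

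[5] T. Sun, D. Li, Z. Quan, H. Jiang, S. Li, Y. Dou. Heavy-ball algorithms always escape saddle points. arXiv:1907.09697.

[6] C. Castera. Inertial Newton algorithms avoiding strict saddle points. arXiv:2111.04596.

[7] A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

[8] R. Dixit, M. Gürbüzbalaban, W. U. Bajwa. Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima. arXiv:2307.07030.

[9] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

[10] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[11] C. Jin, P. Netrapalli, M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

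[12] J.-K. Wang, C.-H. Lin, J. Abernethy. Escaping saddle points faster with stochastic momentum. arXiv:2106.02985.

[13] K. Okamura, N. Marumo, A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. Preprint, 2024.

[14] J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504.

[15] K. Ushiyama, S. Sato. A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050.

[16] H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.* 92, 1959.

[17] B. Fuglede. Extremal length and functional completion. *Acta Math.* 98, 1957.

[18] R. M. Bell, T. M. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.* 5, 1980.

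[19] J. DeWitt, D. Dolgopyat. Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855.

[20] J. DeWitt, D. Dolgopyat, Z. Zhang. Ergodicity of (co)expanding on average random dynamical systems. arXiv:2605.21199.

[21] S. Agmon, L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.

[22] E. D. Courant, H. S. Snyder. Theory of the alternating-gradient synchrotron. *Ann. Physics* 3, 1958.
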